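# Barycenters of uncertain curves: A short proof for Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Mallasto and Feragen that a finite population of non-degenerate Gaussian processes (GPs) has a unique 2-Wasserstein barycenter, which is a GP whose covariance solves a fixed-point equation. We regard the variables of an optimal coupling as operators into its own $L^2$ space, and compare the coupling with its rotations. This shows that a certain product of operators is self-adjoint and positive. Self-adjointness gives uniqueness and Gaussianity in one step, and positivity gives the equation. The proof uses no transport maps, distance formula, strict convexity or finite-dimensional approximation. It needs only one non-degenerate GP in the population, and it allows the barycenter to be degenerate.

## 1 Introduction

A *Gaussian process* (GP) describes a curve together with its uncertainty, and an average of several GPs should retain both. Mallasto and Feragen [12] proposed the 2-Wasserstein barycenter as such an average. Their main theorem [12, Thm. 4] states that non-degenerate GPs $f_i\sim\mathcal{GP}(m_i,K_i)$ with weights $\xi_i$ have a unique barycenter $\bar f\sim\mathcal{GP}(\bar m,\bar K)$, and that if $\bar f$ is non-degenerate, then

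$$
\bar m=\sum_{i=1}^N\xi_i m_i,\qquad \sum_{i=1}^N\xi_i\left(\bar K^{\frac12}K_i\bar K^{\frac12}\right)^{\frac12}=\bar K. \tag{1}
$$

There are two difficulties. The minimization runs over all measures with finite second moment, so non-Gaussian minimizers must be excluded. Also, in infinite dimensions a covariance operator has no bounded inverse, so the usual matrix calculations do not carry over directly.

**We contribute** a proof that handles both with one observation. An optimal coupling, Gaussian or not, provides factorizations $K_i=A_i^*A_i$ and $\bar K=B^*B$ with

$$
B=\sum_{i=1}^N\xi_iA_i,\qquad A_iB^*=BA_i^*\ge0 .
$$

Then i) multiplying the second relation by $A_i$ gives a linear relation between the barycenter and $f_i$, from which uniqueness and Gaussianity follow; and ii) squaring it identifies the square roots in (1).

**Related work.** The finite-dimensional theorem is due to Agueh and Carlier [1]; see also [2]. Bhatia, Jain and Lim [5] give a matrix proof for the problem restricted to Gaussians, using strict concavity of the trace of the square root and a formula for its derivative. Kim, Mer and Pálfia [10] solve the equation for boundedly invertible operators, a class that contains no infinite-dimensional covariance operator.

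For GPs, the proof in [12] obtains existence from multimarginal transport and uniqueness from the Hilbert space version of Brenier's theorem [3, Thm. 6.2.10]. It derives (1) from the explicit, generally unbounded, transport maps of [6] and the differential calculus of Wasserstein space [3, Thm. 8.4.7]. Masarotto, Panaretos and Zemel [13] prove uniqueness by strict convexity. They obtain (1), also for degenerate barycenters, by applying [1] to finite-dimensional projections and passing to the limit with a stability theorem. Santoro and Panaretos [16] use the same strict convexity for random covariance operators. Thus the statements below are known, and our contribution is the argument. We keep the multimarginal existence step and replace all the others.

The ingredients have precedents. Replacing a coupling by a Gaussian one with the same covariance is the idea behind Gelbrich's bound [8]. That optimally rotated matrices have a symmetric positive semidefinite product is classical in Procrustes analysis [4, 9], which was extended to covariance operators in [15] and linked to transport in [5, 13]. Closest in method are Yun and Zemel [17], who also avoid Brenier's theorem by aligning factors of covariances. They treat pairs of Gaussian measures on a Hilbert space, and barycenters in $\mathbb R^n$. Our simplification comes from taking the factors in the $L^2$ space of an *arbitrary* optimal coupling, where an identity between operators is an almost sure identity between random variables.

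**Structure.** Sec. 2 collects the textbook facts we use, and Sec. 3 proves the theorem and its converse. Sec. 4 gives an example on the role of non-degeneracy, and Sec. 5 concludes.

## 2 Prerequisites

**Gaussian processes and measures.** Let $\mathcal H$ be a real separable Hilbert space; in [12] it is $L^2(D)$ for a compact $D\subset\mathbb R^n$. As there, we identify $f\sim\mathcal{GP}(m,K)$ with its law $\mathcal N(m,K)$ on $\mathcal H$, whose covariance operator $K$ is positive and of trace class. A Borel probability measure on $\mathcal H$ is determined by its characteristic function, which is continuous. That of $\mathcal N(0,K)$ is $v\mapsto\exp(-\frac12\langle Kv,v\rangle)$. The GP is *non-degenerate* if $\langle Kv,v\rangle>0$ for all $v\neq0$. Equivalently, $K$ is injective, or $K$ has dense range.

**Operators.** We write $P\ge0$ if $P$ is bounded, self-adjoint and positive semidefinite. Such a $P$ has a unique square root $P^{\frac12}\ge0$. A bounded operator $B$ between Hilbert spaces has a *polar decomposition*: with $R=(B^*B)^{\frac12}$, there is a partial isometry $V$ with $B=VR$ and $V^*B=R$. For Hilbert-Schmidt operators $A$ and $B$, the product $AB^*$ is of trace class and $\langle A,B\rangle_{\mathrm{HS}}=\operatorname{Tr}(AB^*)$. We put $(u\otimes v)w=\langle v,w\rangle u$.

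**Random elements as operators.** A centered, square-integrable $\mathcal H$-valued random element $Z$ on a probability space $(\Omega,\gamma)$ defines an operator $A\colon\mathcal H\to L^2(\gamma)$ by $Ah=\langle Z,h\rangle$. This operator depends linearly on $Z$. By the definition of covariance and Parseval's identity,

$$
A^*A=\operatorname{Cov}(Z),\qquad \|A\|_{\mathrm{HS}}^2=\mathbb E\|Z\|^2. \tag{2}
$$

In the other direction, let $\mathcal E$ be a separable Hilbert space with orthonormal basis $(e_k)$, and let $g_k$ be independent standard normal variables. For a Hilbert-Schmidt operator $A\colon\mathcal H\to\mathcal E$, put $G(A)=\sum_kg_kA^*e_k$. The series converges in mean square, as $\sum_k\|A^*e_k\|^2=\|A\|_{\mathrm{HS}}^2$. The map $G$ is linear and $\langle G(A),h\rangle=\sum_kg_k\langle e_k,Ah\rangle$, so

$$
G(A)\sim\mathcal N(0,A^*A),\qquad \mathbb E\|G(A)\|^2=\|A\|_{\mathrm{HS}}^2. \tag{3}
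$$

**The Wasserstein metric.** A *coupling* of finitely many Borel probability measures on $\mathcal H$ is a joint law with these marginals. The couplings form a tight, weakly closed set, which is compact by Prokhorov's theorem. The expectation of a continuous nonnegative cost is weakly lower semicontinuous, so it attains its minimum over this set.

On the set $\mathcal P_2(\mathcal H)$ of laws with finite second moment, $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E\|X-Y\|^2$ over couplings of $X\sim\mu$ and $Y\sim\nu$.

## 3 The Wasserstein barycenter of GPs

**Barycenters of Gaussian processes.** Let $\mu_i=\mathcal N(m_i,K_i)$ for $i=1,\dots,N$, and let $\xi_i\ge0$ be weights with sum $1$. A *barycenter* is a minimizer of

$$
\mathrm{BC}(\nu)=\sum_{i=1}^N\xi_iW_2^2(\mu_i,\nu),\qquad \nu\in\mathcal P_2(\mathcal H).
$$

The main theorem will be deduced from Prop. 2 and Prop. 3.

**Theorem 1.** *Let $f_i\sim\mathcal{GP}(m_i,K_i)$, $i=1,\dots,N$, and suppose that some $f_i$ with $\xi_i>0$ is non-degenerate. Then the population has exactly one barycenter in $\mathcal P_2(\mathcal H)$. It is a GP $\bar f\sim\mathcal{GP}(\bar m,\bar K)$, and $\bar m$ and $\bar K$ satisfy (1).*

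We discard the terms of weight zero and number the rest so that $K_1$ has dense range. If $\nu$ has mean $m$ and centered translate $\nu_0$, then separating the means in each $\mathbb E\|X-Y\|^2$ gives

$$
\mathrm{BC}(\nu)=\sum_i\xi_i\|m_i-m\|^2+\sum_i\xi_iW_2^2\big(\mathcal N(0,K_i),\nu_0\big).
$$

The two sums are minimized independently, and the first has the unique minimizer $m=\sum_i\xi_im_i$. From now on we may therefore assume that all $m_i=0$.

A *plan* is a law $\gamma$ on $\mathcal H^{N+1}$ whose coordinates $(X_1,\dots,X_N,Y)$ satisfy $X_i\sim\mu_i$ and $\mathbb E\|Y\|^2<\infty$. It is *optimal* if it minimizes

$$
c(\gamma)=\sum_i\xi_i\,\mathbb E\|X_i-Y\|^2
$$

among all plans. The first proposition is the usual multimarginal reformulation [1, 13].

**Proposition 2.** *The barycenters are exactly the laws of $Y$ under optimal plans. Optimal plans exist, and each satisfies $Y=\sum_i\xi_iX_i$ almost surely.*

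*Proof.* A plan with $Y\sim\nu$ costs at least $\mathrm{BC}(\nu)$. This bound is attained: draw $Y\sim\nu$, and then draw each $X_i$ from its conditional law given $Y$ in an optimal coupling of $\mu_i$ and $\nu$. This proves the first claim. Next, with $\bar X=\sum_i\xi_iX_i$,

$$
c(\gamma)=\mathbb E\sum_i\xi_i\|X_i-\bar X\|^2+\mathbb E\|\bar X-Y\|^2 .
$$

The first term depends only on the coupling of $\mu_1,\dots,\mu_N$, and it attains its minimum. The second vanishes exactly when $Y=\bar X$ almost surely. $\square$

In particular, $Y$ is centered under an optimal plan $\gamma$. The space $L^2(\gamma)$ is separable, and we define Hilbert-Schmidt operators $A_i,B\colon\mathcal H\to L^2(\gamma)$ by

$$
A_ih=\langle X_i,h\rangle,\qquad Bh=\langle Y,h\rangle. \tag{4}
$$

By (2) and Prop. 2, we have $A_i^*A_i=K_i$ and $B=\sum_i\xi_iA_i$.

**Proposition 3.** *For every optimal plan and every $i$, the operator $P_i=A_iB^*$ satisfies $P_i=BA_i^*\ge0$.*

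*Proof.* Let $U_1,\dots,U_N$ be orthogonal operators on $\mathcal E=L^2(\gamma)$. Since $(U_jA_j)^*(U_jA_j)=K_j$, the law of $\big(G(U_1A_1),\dots,G(U_NA_N),G(B)\big)$ is a plan by (3). Comparing its cost with that of $\gamma$, using (3) and (2), we get

$$
\sum_j\xi_j\|U_jA_j-B\|_{\mathrm{HS}}^2\ \ge\ c(\gamma)=\sum_j\xi_j\|A_j-B\|_{\mathrm{HS}}^2 .
$$

Take $U_i=U$ and $U_j=I$ for $j\ne i$, and expand the squares. This gives

$$
\operatorname{Tr}(UP_i)\le\operatorname{Tr}P_i\qquad\text{for every orthogonal }U.
$$

For the rotations $U=e^{tS}$ with $S=u\otimes v-v\otimes u$, the left side is maximal at $t=0$. Hence $0=\operatorname{Tr}(SP_i)=\langle P_iu,v\rangle-\langle P_iv,u\rangle$, so $P_i=P_i^*=BA_i^*$. For the reflections $U=I-2u\otimes u$ with $\|u\|=1$, the inequality reads $\langle P_iu,u\rangle\ge0$. $\square$

*Proof of Theorem 1.* A barycenter exists by Prop. 2.

*Uniqueness and Gaussianity.* Let $\gamma'$ and $\gamma''$ be optimal plans. Then $\gamma=\frac12(\gamma'+\gamma'')$ is also optimal. Form the operators (4) for $\gamma$, and put $C=B^*A_1$ and $\bar K=B^*B$. By Prop. 3,

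$$
BK_1=BA_1^*A_1=A_1B^*A_1=A_1C .
$$

In other words, for each $h\in\mathcal H$,

$$
\langle Y,K_1h\rangle=\langle X_1,Ch\rangle
$$

almost surely under $\gamma$, and hence under $\gamma'$ and $\gamma''$. Under either of these plans $X_1\sim\mathcal N(0,K_1)$, so the right side is a centered normal variable with variance $\|A_1Ch\|^2=\|BK_1h\|^2$. Thus, under either plan,

$$
\mathbb E\,e^{\mathrm i\langle Y,v\rangle}=e^{-\frac12\langle\bar Kv,v\rangle}
$$

for all $v=K_1h$. These vectors are dense, so the identity holds for all $v\in\mathcal H$ by continuity. Therefore $Y\sim\mathcal N(0,\bar K)$ under both $\gamma'$ and $\gamma''$. By Prop. 2, the barycenter is unique and equals $\mathcal N(0,\bar K)$.

*The equation.* Take the polar decomposition $B=VR$, where $R=\bar K^{\frac12}=V^*B$. Since $VV^*B=B$ and $P_i=BA_i^*$, we have $VV^*P_i=P_i$. Hence

$$
(V^*P_iV)^2=V^*P_i^2V=V^*BA_i^*A_iB^*V=RK_iR .
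$$

As $V^*P_iV\ge0$ by Prop. 3, it is the square root of $RK_iR$. Summing and using $\sum_i\xi_iA_i=B$, we obtain

$$
\sum_i\xi_i(RK_iR)^{\frac12}=V^*\Big(\sum_i\xi_iA_i\Big)B^*V=V^*BB^*V=R^2=\bar K. \qquad\square
$$

**Remark 4.** *The equation was derived without inverting any operator. This matters, because Zemel [18] has shown that non-degenerate GPs can have a degenerate barycenter, refuting the conjecture recorded in [12, Remark 3].*

**Uniqueness of the fixed point.** The proof of the main theorem is complete. For completeness, we also prove the additional assertion of [12, Prop. 6] that the equation determines a non-degenerate barycenter. Positivity of the solution must be understood strictly here, since $K=0$ always solves the equation. The argument is the sufficiency argument going back to Knott and Smith [11], as in [13], with the bounded maps that [14] constructs from Douglas' lemma [7].

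**Proposition 5.** *In the setting of Theorem 1, let $K\ge0$ be a bounded injective operator with $\sum_i\xi_i(K^{\frac12}K_iK^{\frac12})^{\frac12}=K$. Then $K=\bar K$.*

*Proof.* Put $R=K^{\frac12}$, which is injective with dense range, and $Q_i=(RK_iR)^{\frac12}$. Since $0\le\xi_iQ_i\le R^2$, the form $(Rh,Rh')\mapsto\langle Q_ih,h'\rangle$ is symmetric, nonnegative and bounded. So $Q_i=RT_iR$ for a bounded $T_i\ge0$. Cancelling $R$ on both sides in $\sum_i\xi_iQ_i=R^2$ and $Q_i^2=RK_iR$ gives

$$
\sum_i\xi_iT_i=I,\qquad T_iKT_i=K_i .
$$

Each $T_iR$ is therefore Hilbert-Schmidt, and so is $R=\sum_i\xi_iT_iR$. Thus there is a random element $Z\sim\mathcal N(0,K)$, and $T_iZ\sim\mu_i$.

Given any plan, draw $Z_i$ from the conditional law of $Z$ given $T_iZ=x$, at $x=X_i$. Then $Z_i\sim\mathcal N(0,K)$ and $X_i=T_iZ_i$ almost surely. Expanding the cost and using $\sum_i\xi_iT_i=I$, we find

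$$
c(\gamma)=\sum_i\xi_i\operatorname{Tr}K_i-\operatorname{Tr}K+\sum_i\xi_i\,\mathbb E\langle T_i(Z_i-Y),Z_i-Y\rangle .
$$

The last sum is nonnegative. It vanishes for the plan $(T_1Z,\dots,T_NZ,Z)$, where we may take $Z_i=Z$. This plan is therefore optimal, and $K=\bar K$ by Prop. 2 and Theorem 1. $\square$

## 4 An example

Non-degeneracy was used once in the proof of Theorem 1, to make the range of $K_1$ dense. Our definition agrees with [12], where non-degenerate GPs are identified with regular Gaussian measures. The hypothesis cannot be dropped, nor can it be replaced by the requirement that all finite Gram matrices of the covariance functions be invertible.

To see this, take disjoint sets $S_1,S_2$ of positive integers, each containing arbitrarily long runs of consecutive numbers. On $D=[0,\pi]$, consider the centered GPs with covariance functions

$$
k_j(x,x')=\sum_{n\in S_j}2^{-n}\cos(nx)\cos(nx'),\qquad j=1,2 .
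$$

A null vector $(a_l)$ of the Gram matrix of $k_j$ at distinct points $x_1,\dots,x_p$ satisfies $\sum_la_l\cos(nx_l)=0$ for $2p$ consecutive values of $n$. The Vandermonde determinant of the distinct numbers among $e^{\pm\mathrm ix_l}$ then forces $a=0$, so all Gram matrices are invertible.

However, the two GPs take values in orthogonal subspaces of $L^2(D)$. With equal weights and $Y=\frac12(X_1+X_2)$, every coupling has cost $\frac14(\operatorname{Tr}K_1+\operatorname{Tr}K_2)$ and so gives an optimal plan. Since $Y$ determines $(X_1,X_2)$ by projection, distinct couplings give distinct barycenters.

## 5 Discussion and future work

Once an optimal plan exists, the barycenter theorem follows from the single relation $A_iB^*\ge0$, which is proved by testing against rotations and reflections. The other inputs are Prokhorov's theorem, conditional laws, characteristic functions and the polar decomposition. The argument is the same in finite and infinite dimensions, and non-Gaussian competitors and degenerate barycenters need no separate treatment.

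We have not addressed the approximation results of [12, Thms. 8 and 9]. A version of Prop. 3 for nearly optimal plans might give quantitative forms of them. It would also be natural to extend the argument to the infinite populations of [16].
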